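# The Minimax Regret of Heavy-tailed Bayesian Optimization for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of an unknown function of bounded RKHS norm when the payoffs have only a finite $(1+\alpha)$-th moment, $\alpha\in(0,1]$. We determine the minimax cumulative regret and the minimax simple regret for every continuous kernel on every compact domain. Each is the value of an explicit design problem in $L_q$, where $q=(1+\alpha)/\alpha$. The lower bounds hold at every horizon with absolute constants. The upper bounds match them up to logarithms of the horizon and of a covering number. The same formulas hold for every compact, convex, symmetric function class, and our algorithm for cumulative regret tolerates an adaptive adversary.

Several principles of the finite-variance theory turn out to fail when $\alpha<1$. Stationary kernels with identical eigenvalues can have different regret exponents. Simple regret and time-averaged cumulative regret can decay at different polynomial rates. For $\alpha<1/2$, discarding clearly suboptimal points can cost a polynomial factor in minimax regret.

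## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function, using a kernel to share information between noisy queries. Under Gaussian noise, the difficulty of a kernel is summarized by its maximum information gain $\gamma_T$ [22]. The minimax regret over $T$ rounds is $\sqrt{T\gamma_T}$ up to logarithms. The upper bound is due to Valko et al. [24], and Ma and Scarlett [18] recently proved the lower bound for general kernels.

Payoffs such as financial returns and network delays may not have a finite variance. Bubeck et al. [4] modeled this in multi-armed bandits by bounding only the $(1+\alpha)$-th moment, and Shao et al. [20] treated linear bandits. Chowdhury and Gopalan [7] brought the model to BO. They obtained regret $\tilde O(\gamma_TT^{1/(1+\alpha)})$ and proved lower bounds for the squared exponential (SE) and Matérn kernels. Their bounds nearly match for the SE kernel, and they noted that lower bounds for general kernels were open. Tajdini et al. [23] improved the upper bound, left a polynomial gap for Matérn kernels, and asked how the regret depends on the geometry of the action set.

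The underlying question is what replaces $\gamma_T$ under heavy tails. We answer it for all kernels and all $\alpha$. Our contributions are as follows.

- We define two design quantities, $\Phi_T$ and $\Psi_T$. Every algorithm has worst-case simple regret at least $\Phi_T/16$ and worst-case cumulative regret at least $T\Psi_T/24$ (Theorem 2).
- We give algorithms that attain both bounds up to logarithms (Theorems 1 and 3). The second maintains exponential weights, but samples from a more informative distribution with nearly the same kernel mean embedding.
- We evaluate the regret for stationary kernels with a radially decreasing spectral density (Theorem 4). We also find exactly which regret exponents are compatible with a given polynomial growth of $\gamma_T$. For $\alpha<1$ they fill an interval (Theorem 5).
- We separate simple from cumulative regret, and show that an optimal algorithm may have to keep querying points it knows to be bad (Theorem 6).

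**Related work.** Combining an experimental design with one robust estimate per point is the method of Camilleri et al. [5] and of [23]. They use ridge regression weights. We obtain optimal weights from Donoho's duality between linear estimators and moduli of continuity [8].

The closest general theory is that of the decision-estimation coefficient [9, 10, 6]. For convex model classes, and under regularity conditions, it relates regret to a game defined by Hellinger distances between entire payoff laws. Theorems 2 and 3 can be read as an explicit solution of such a game for heavy tails. The proofs are direct and need no growth condition on the value. We borrow from [9] the choice of an alternative environment that depends on the algorithm.

Optimizing the sampling distribution around exponential weights is the exploration-by-optimization idea of Lattimore and Szepesvári [15]. Our bonus descends from Exp3.P [2] and from the bias corrections for adversarial kernel bandits with bounded losses [13, 25].

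## 2 Problem formulation

Let $\mathcal X$ be a compact metric space. Put $p=1+\alpha$ and $q=p/\alpha$, so that $1/p+1/q=1$ and $q\ge2$. In round $t$ the learner queries $x_t\in\mathcal X$ and receives $y_t$ with
$$\mathbb E[y_t\mid \text{past},x_t]=f(x_t),\qquad \mathbb E[|y_t|^p\mid\text{past},x_t]\le v. \tag{1}$$
We divide the payoffs by $v^{1/p}$ and take $v=1$.

An *environment* consists of a function $f$ from a known class $\mathcal F$ and, for each $x$, a payoff law satisfying (1). The noise law may vary with $x$. The lower bounds of [4, 7, 23] use this freedom, and so do ours when $\alpha<1$.

The cumulative regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$. If the learner finally recommends $\hat x$, its simple regret is $r_T=\max f-f(\hat x)$. We write $R_T^*$ and $r_T^*$ for the minimax expected values.

An *adaptive adversary* may choose a new environment, with mean $f_t\in\mathcal F$, before each round, as a function of the past. In that case $R_T=\max_x\sum_t(f_t(x)-f_t(x_t))$.

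**Regularity assumptions:** We assume only that $\mathcal F$ is a compact, convex, symmetric subset of the unit ball of $C(\mathcal X)$. For a continuous kernel $k$ and $B>0$, this covers
$$\mathcal F=\{f\in\mathcal H_k:\ \|f\|_{\mathcal H}\le B,\ \|f\|_\infty\le1\},$$
where the second constraint is already forced by (1).

Let $\rho(x,x')=\max_{f\in\mathcal F}|f(x)-f(x')|$ and $D=\max\rho$. We assume $D>0$, since otherwise there is no regret. Fix a smallest $D/(2T)$-net $Z\subseteq\mathcal X$ for $\rho$, and let $n=|Z|$. For a Hölder continuous kernel on a compact subset of $\mathbb R^d$, we have $\ln n=O(d\ln T)$.

A *design* is a Borel probability measure on $\mathcal X$. We write $\pi(g)=\int g\,d\pi$ and $\|g\|_{r,\pi}=\pi(|g|^r)^{1/r}$. Both algorithms take a parameter $\delta\in(0,1]$ and use
$$L=\ln(3n/\delta),\qquad \tau=T/L,\qquad [u]=u\,\mathbb 1\{|u|\le1\}.$$
If $\tau<1$, they may play arbitrarily.

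## 3 Warm-up: simple regret

Under (1), a change $g(x)$ in the mean can be packed into an event of probability about $|g(x)|^q$. So $\tau$ queries drawn from $\pi$ can miss $g$ entirely when $\tau\pi(|g|^q)\le1$. This suggests the *width*
$$\sigma_{\tau,\pi}(z,z')=\max_{g\in\mathcal F}\frac{|g(z)-g(z')|}{\big(1+\tau\,\pi(|g|^q)\big)^{1/q}}$$
and the convex design problem
$$\Phi_\tau=\min_\pi\max_{z,z'}\sigma_{\tau,\pi}(z,z'). \tag{2}$$

***Remark 1.*** Let $\alpha=1$, let $\mathcal F$ be the unit ball of $\mathcal H_k$, and let $\pi$ be the empirical measure of $T$ queries. Then $\sigma_{T,\pi}(z,z')$ is the Gaussian process posterior standard deviation of $f(z)-f(z')$ at unit noise variance.

For a second design $\mu$, put $\bar\sigma_{\mu,\pi}(z)=\int\sigma_{\tau,\pi}(z,z')\,d\mu(z')$. The next lemma supplies an estimator whose accuracy is this width.

**Lemma 1 (Optimal truncated weights).** *Let $\mu,\pi$ be designs on $Z$, let $z\in Z$, and write $\bar\sigma=\bar\sigma_{\mu,\pi}(z)$. There is $a_z:Z\to\mathbb R$ with*
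$$\max_{f\in\mathcal F}|f(z)-\mu(f)-\pi(a_zf)|\le\bar\sigma,\qquad \|a_z\|_{p,\pi}\le\tau^{1/q}\bar\sigma. \tag{3}$$
*Draw $x\sim\pi$, and let $y$ be its payoff in an environment with mean $f$. For $\epsilon>0$, set*
$$U(z)=\Big[\frac{a_z(x)\,y}{\tau\epsilon}\Big],\qquad \beta(z)=\frac1\tau\Big(\frac{\bar\sigma}{\epsilon}+\frac{\bar\sigma^p}{\epsilon^p}\Big). \tag{4}$$
*Then*
$$\mathbb E\,e^{\pm U(z)}\le 1\pm\frac{f(z)-\mu(f)}{\tau\epsilon}+\beta(z). \tag{5}$$

> **Algorithm 1: Truncated optimal design**
> 1. Choose a design $\pi$ on $Z$ minimizing $\max_{z,z'\in Z}\sigma_{\tau,\pi}(z,z')$. Let $\epsilon$ be the minimum, and set $\mu=\pi$.
> 2. Query $x_1,\dots,x_T$ independently from $\pi$. Form $U_t(z)$ from $(x_t,y_t)$ by (4).
> 3. Recommend a maximizer of $\sum_tU_t(z)$ over $z\in Z$.

**Theorem 1 (Simple regret of Algorithm 1).** *With probability at least $1-\delta$, we have $r_T\le13L^{1/q}\Phi_T$. With $\delta=1$, we have $\mathbb E\,r_T\le17(\ln 3n)^{1/q}\Phi_T$.*

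Both proofs are in Appendix B.

## 4 Regret lower bound

For cumulative regret, an informative design may be expensive to play. If the learner wants to play $\mu$ but plays $\pi$, it loses at most
$$\|\mu-\pi\|_{\mathcal F}=\max_{f\in\mathcal F}\big(\mu(f)-\pi(f)\big)$$
per round. For an RKHS ball this is the maximum mean discrepancy [11]. Our main quantity balances this loss against the width:
$$\Psi_\tau=\sup_\mu\ \min_\pi\ \Big\{\|\mu-\pi\|_{\mathcal F}+\mathbb E_{z,z'\sim\mu}\,\sigma_{\tau,\pi}(z,z')\Big\}, \tag{6}$$
where $z$ and $z'$ are independent.

**Theorem 2 (Lower bound for every class).** *For every $\mathcal F$, $\alpha\in(0,1]$ and $T\ge1$,*
$$r_T^*\ge\Phi_T/16,\qquad R_T^*\ge T\Psi_T/24.$$
*When $\alpha=1$, both bounds hold even if the noise is i.i.d. $\mathcal N(0,1/4)$.*

The proof does not construct bump functions. We run the algorithm on a reference function and record its average design $\pi$. A perturbation that is small in $L_q(\pi)$ can be added or subtracted without the algorithm noticing. Low regret therefore forces $\pi$ to be both cheap and informative about the near-optimal points. The minimax theorem then replaces the reference function by the discrepancy in (6). The details are in Appendix C.

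***Remark 2.*** The Gaussian case extends the general lower bound of [18] from Hilbert balls to all convex symmetric classes.

## 5 An optimal algorithm for every kernel

The algorithm keeps exponential weights $\mu_t$ on $Z$ and chooses its sampling design by minimizing
$$J(\mu,\pi)=\|\mu-\pi\|_{\mathcal F}+\|\bar\sigma_{\mu,\pi}\|_{p,\mu}.$$
This differs from (6) in using the $p$-th moment of the width, which is what the bonus $\beta$ requires. Convexity and symmetry of $\mathcal F$ give the estimator; the following lemma shows that the higher moment costs little. Let
$$\kappa=\min\Big\{\frac4{1-\alpha},\ \lceil\log_2(1+T)\rceil\Big\}.$$

**Lemma 2 (Existence of a good design).** *For every design $\mu$ on $Z$ there is a design $\pi$ on $Z$ with $J(\mu,\pi)\le15\kappa\Psi_\tau$.*

> **Algorithm 2: Exponential weights with mean-matched designs**
>
> Set $\epsilon=4D(1+\tau)^{-1/q}$ and $S\equiv0$ on $Z$. For $t=1,\dots,T$:
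> 1. Set $\mu_t(z)\propto e^{S(z)}$, and let $\pi_t$ minimize $J(\mu_t,\cdot)$ over designs on $Z$.
> 2. If $J(\mu_t,\pi_t)>\epsilon$, double $\epsilon$, reset $S\equiv0$, and return to step 1.
> 3. Query $x_t\sim\pi_t$ and observe $y_t$.
> 4. Form $U_t,\beta_t$ by (4), using $\mu_t,\pi_t,\epsilon$. Update $S\leftarrow S+U_t+\beta_t$.

**Theorem 3 (Cumulative regret of Algorithm 2).** *There is an absolute constant $C$ such that, against any adaptive adversary, with probability at least $1-\delta$,*
$$R_T\le C\kappa L^{1/q}\,T\Psi_T.$$
*With $\delta=1$, the same bound holds for $\mathbb ER_T$.*

The proofs are in Appendix D. Together, Theorems 1–3 give our main result.

**Corollary 1 (Minimax regret).** *For every $\mathcal F$, $\alpha\in(0,1]$ and $T\ge1$,*
$$\frac1{24}\le\frac{R_T^*}{T\Psi_T}\le C\kappa(\ln3n)^{\frac\alpha{1+\alpha}},\qquad\quad \frac1{16}\le\frac{r_T^*}{\Phi_T}\le17(\ln 3n)^{\frac\alpha{1+\alpha}}.$$
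*The first pair of bounds also holds for the minimax regret against adaptive adversaries.*

***Remark 3.*** No constant depends on the kernel, the domain or $B$. For a linear bandit with any finite action set $\mathcal A$, the corollary identifies the action-set-dependent complexity sought in [23], up to a factor $O(\kappa(\ln3|\mathcal A|)^{1/q})$.

***Remark 4.*** The corollary is not dimension-free, because $\ln n$ grows with the dimension. Some such factor is necessary for this formula. For $\alpha=1$ and the linear kernel on the unit ball of $\mathbb R^d$, we have $T\Psi_T=O(\sqrt{dT})$, whereas $R_T^*=\Omega(d\sqrt T)$ for large $T$ [16, Chapter 24].

**Computational complexity:** Algorithm 2 does not need to know $\Psi_\tau$. It restarts $O(\ln T)$ times, because $J(\mu,\mu)\le D$. The function $J(\mu,\cdot)$ is convex on the simplex. Each width is the dual norm of an evaluation difference, and (3) is a convex feasibility problem. For kernels, each round thus consists of convex programs of size polynomial in $n$.

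## 6 Evaluating the regret

In this section the kernel is fixed, $k(x,x)\le1$, $\mathcal F$ is the unit ball of $\mathcal H_k$, and $\ln n=O(\ln T)$. Constants may depend on $k$ and $\alpha$, and tildes hide powers of $\ln T$. Proofs are in Appendix E.

**Stationary kernels.** Let $\mathcal X=[0,1]^d$ and $k(x,x')=\int e^{i\xi\cdot(x-x')}d\Lambda(\xi)$ for a symmetric probability measure $\Lambda$. Put $\omega(K)=\Lambda(\|\xi\|>K)^{1/2}$. Assume $\omega(K)=O(K^{-c})$ for some $c>0$, which makes $k$ Hölder continuous.

**Theorem 4 (Stationary kernels).** *Let $e_T=\inf_{K\ge1}\{\omega(K)+(K^d/T)^{1/q}\}$. Then $R_T^*=\tilde O(Te_T)$. If $\Lambda$ has a density that is a nonincreasing function of $\|\xi\|$, then both $r_T^*$ and $R_T^*/T$ are $\tilde\Theta(e_T)$.*

This covers the SE, Matérn and rational quadratic kernels. For example, the Matérn kernel has $\omega(K)\asymp K^{-\nu}$, so its regret is $\tilde\Theta(T^{1-\nu/(q\nu+d)})$. This is the exponent of the lower bound in [7].

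**What the information gain determines.** Let $\gamma_m=\max_{x_1,\dots,x_m}\frac12\ln\det(I+[k(x_i,x_j)]_{i,j})$.

**Theorem 5 (Range of regret exponents).** *Let $s>0$. If $\gamma_T=\tilde\Theta(T^{1/(2s+1)})$, then*
$$\tilde\Omega\big(T^{1-\frac s{qs+1}}\big)\le R_T^*\le\tilde O\big(T^{1-\frac s{qs+q/2}}\big).$$
*For every $\lambda\in[1,q/2]$ there is a Hölder continuous stationary kernel on $[0,1]$ with this growth of $\gamma_T$ and with*
$$R_T^*=\tilde\Theta\big(T^{1-\frac s{qs+\lambda}}\big).$$
*The Mercer eigenvalues of these kernels under Lebesgue measure do not depend on $\lambda$.*

***Remark 5.*** The interval collapses to a point exactly when $\alpha=1$. With $s=\nu/d$, its upper end is the Matérn upper bound of [23]. That exponent is therefore the best obtainable from the information gain alone, although the Matérn kernel itself lies at the lower end.

**The cost of discarding bad points.** Call an algorithm *eliminating* if, in every environment, it makes in expectation at most $T^{o(1)}$ queries at points with $\max f-f(x)\ge1/4$.

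**Theorem 6 (Two separations).** *Let $\alpha<1$, $s>\max\{1,1/(q-2)\}$ and $\chi=q/(2s+1)$, so that $\min\{1,\chi\}>1/s$. There is a kernel on a compact metric space, with $\ln n=O(\ln T)$, such that:*

1. *$r_T^*=\tilde O(T^{-1/(q+1/s)})$, but $R_T^*/T=\Omega(T^{-1/(q+\min\{1,\chi\})})$.*
2. *$R_T^*/T=\tilde O(T^{-1/(q+1)})$, but every eliminating algorithm has worst-case $\mathbb ER_T/T=\Omega(T^{-1/(q+\chi)})$.*

For $\alpha<1/2$, any $s\in(1,1/(2\alpha))$ gives $\chi>1$, so elimination loses a polynomial factor. Costly but informative actions are known to matter for instance-dependent regret [14] and for sparse linear bandits [12]. Under heavy tails they matter even for minimax regret over a Hilbert ball.

**Conclusion:** The design problems (2) and (6) determine the regret of heavy-tailed BO up to logarithms, as the information gain does under Gaussian noise. A characterization free of the covering number remains open, even for Gaussian noise. So does an implementation that avoids enumerating the net.

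# Appendix

## A Preliminaries

We use the minimax theorem [21] in this form: for a continuous convex-concave function on a product of two compact convex sets, minimum and maximum can be exchanged. Designs form a compact convex set in the weak topology. Minimizers and weights in the algorithms are selected measurably.

Call $g$ *hidden from $\pi$* if $g\in\mathcal F$ and $T\pi(|g|^q)\le1$. For every $g\in\mathcal F$, the functions $\pm g/(1+T\pi(|g|^q))^{1/q}$ are hidden. Hence
$$\sigma_{T,\pi}(z,z')\le\max_{g\text{ hidden from }\pi}\big(g(z)-g(z')\big)\le2\sigma_{T,\pi}(z,z'). \tag{7}$$

**Lemma 3 (Properties of the width).** *Let $0<\tau\le T$ and $\theta_\tau=D(1+\tau)^{-1/q}$.*

- *(a) The width is at most $D$, jointly continuous in $(\pi,z,z')$, and convex in $\pi$.*
- *(b) If $c\in(0,1]$ and $\tau'\pi'\ge c\tau\pi$ as measures, then $\sigma_{\tau',\pi'}\le c^{-1/q}\sigma_{\tau,\pi}$. In particular, $\Phi_{T/L}\le L^{1/q}\Phi_T$ and $\Psi_{T/L}\le L^{1/q}\Psi_T$.*
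- *(c) $D/(2T)\le\theta_\tau\le\min\{\Phi_\tau,2\Psi_\tau\}$.*
- *(d) For every design $\pi$ there is a design $\pi'$ on $Z$ with $\|\pi-\pi'\|_{\mathcal F}\le\theta_\tau$ and $\sigma_{\tau,\pi'}\le2\sigma_{\tau,\pi}$.*

**Proof.** (a) The ratio defining the width is jointly continuous and is convex in $\pi$, and $\mathcal F$ is compact.

(b) Use $1+\tau'\pi'(|g|^q)\ge c(1+\tau\pi(|g|^q))$.

(c) The first inequality follows from $(1+\tau)^{1/q}\le2T$. Next, choose $z,z'$ with $\rho(z,z')=D$. Since $|g|\le1$, we have $\sigma_{\tau,\pi}(z,z')\ge\theta_\tau$ for every $\pi$. This bounds $\Phi_\tau$. Taking $\mu$ uniform on $\{z,z'\}$ bounds $\Psi_\tau$.

(d) Let $\pi'$ be the image of $\pi$ under a nearest-point map to $Z$. Then $\|\pi-\pi'\|_{\mathcal F}\le D/(2T)$, and $\|g\|_{q,\pi}\le\|g\|_{q,\pi'}+D/(2T)$ for $g\in\mathcal F$. Since $\tau^{1/q}D/(2T)\le1$, Minkowski's inequality gives
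$$(1+\tau\|g\|_{q,\pi}^q)^{1/q}\le(1+\tau\|g\|^q_{q,\pi'})^{1/q}+1\le2(1+\tau\|g\|_{q,\pi'}^q)^{1/q}.\qquad∎$$

## B Analysis of Algorithm 1

**Proof of Lemma 1.** By the definition of the width, every $g\in\mathcal F$ satisfies
$$g(z)-\mu(g)\le\bar\sigma\,(1+\tau^{1/q}\|g\|_{q,\pi}).$$
Let $A$ be the ball of radius $\tau^{1/q}\bar\sigma$ in the finite-dimensional space $L_p(\pi)$. By Hölder duality, the last display says that
$$\max_{g\in\mathcal F}\min_{a\in A}\{g(z)-\mu(g)-\pi(ag)\}\le\bar\sigma.$$
Exchange maximum and minimum. Symmetry of $\mathcal F$ then gives (3).

For all real $u$ we have $e^{[u]}\le1+u+|u|^p$. For $|u|\le1$ this follows from $e^u\le1+u+u^2$, and otherwise from $u+|u|^p\ge0$. Apply it to $u=\pm a_z(x)y/(\tau\epsilon)$. By (1) and (3), $\mathbb Eu$ is within $\bar\sigma/(\tau\epsilon)$ of $\pm(f(z)-\mu(f))/(\tau\epsilon)$. Also,
$$\mathbb E|u|^p\le\tau^{p/q}\bar\sigma^p/(\tau\epsilon)^p=\bar\sigma^p/(\tau\epsilon^p).$$
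This proves (5). ∎

**Proof of Theorem 1.** If $\tau<1$, then $r_T\le D\le\sqrt2\,\Phi_\tau$, which suffices by Lemma 3(b). Suppose $\tau\ge1$. Then $T\ge2$, so $Z$ has positive $\rho$-diameter and $\epsilon>0$. Lemma 3(d) gives $\epsilon\le2\Phi_\tau$.

Since $\beta\le2/\tau$, inequality (5) and Markov's inequality imply the following for each $u\ge0$. With probability at least $1-2ne^{-L-u}\ge1-\delta e^{-u}$,
$$\Big|\sum_tU_t(z)-\frac L\epsilon\big(f(z)-\mu(f)\big)\Big|\le3L+u\qquad\text{for all }z\in Z.$$
On this event, $r_T\le2\epsilon(3+u/L)+D/(2T)\le(13+4u)\Phi_\tau$. Take $u=0$ for the first claim and integrate over $u$ for the second. Then apply Lemma 3(b). ∎

## C Regret lower bound: proof of Theorem 2

Fix an algorithm and a number $r$ such that either $\mathbb ER_T\le Tr$ in all environments, or $\mathbb Er_T\le r$ in all environments.

Given $h\in\mathcal F$, put $\Delta=\max h-h$. The *reference environment* pays exactly $h(x)/2$. Let $\pi_h$ be the average of the laws of $x_1,\dots,x_T$ in it.

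**Lemma 4 (Hidden perturbations).** *If $g$ is hidden from $\pi_h$, then for all $z,z'$,*
$$g(z)-g(z')\le16r+2\Delta(z)+2\Delta(z').$$

**Proof.** Let $b(x)=|g(x)|^q/2$. Define two environments by
$$y_\pm(x)=\begin{cases}h(x)/2\pm g(x)/(4b(x))&\text{with probability }b(x),\\ h(x)/2&\text{otherwise.}\end{cases}$$
Their means $f_\pm=h/2\pm g/4$ belong to $\mathcal F$. The added term has $L_p$ norm at most $2^{1/q}/4<1/2$, so (1) holds.

Run the algorithm in both environments and in the reference environment with the same internal randomness. Trigger the rare payoffs using one common sequence of independent uniform variables. The three runs coincide unless a rare payoff is triggered along the reference run. That event has probability at most $T\pi_h(b)\le1/2$.

For every $x$, the gaps in the two environments satisfy
$$\sum_\pm(\max f_\pm-f_\pm(x))\ge f_+(z)+f_-(z')-h(x)\ge G,$$
where
$$G=\frac{g(z)-g(z')}4-\frac{\Delta(z)+\Delta(z')}2.$$
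Gaps are nonnegative, and with probability at least $1/2$ both runs make the same queries and recommendation. Hence $2r\ge G/2$, which is the claim. ∎

For simple regret, take $h=0$. Lemma 4 and (7) give $\sigma_{T,\pi_0}\le16r$ everywhere, so $\Phi_T\le16r$.

For cumulative regret, the regret bound in the reference environment gives $\pi_h(\Delta)\le2r$. Fix a design $\mu$. By Lemma 4 and (7),
$$\mu(h)-\pi_h(h)+\tfrac14\mathbb E_{z,z'\sim\mu}\sigma_{T,\pi_h}(z,z')\le\big(\pi_h(\Delta)-\mu(\Delta)\big)+\big(4r+\mu(\Delta)\big)\le6r.$$
Since $h$ was arbitrary,
$$\max_{h\in\mathcal F}\min_\pi\Big\{\mu(h)-\pi(h)+\tfrac14\mathbb E_{z,z'\sim\mu}\sigma_{T,\pi}(z,z')\Big\}\le6r.$$
The expression is continuous, linear in $h$, and convex in $\pi$. Exchanging maximum and minimum produces one design $\pi$ with
$$\|\mu-\pi\|_{\mathcal F}+\tfrac14\mathbb E_{z,z'\sim\mu}\sigma_{T,\pi}(z,z')\le6r.$$
Thus $\Psi_T\le24r$.

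For the Gaussian statement, use the means $h/2,f_+,f_-$ with $\mathcal N(0,1/4)$ noise, and define $\pi_h$ from this noisy reference environment. The second moments are below one. The KL divergence from the reference run to either other run is $T\pi_h(g^2)/8\le1/8$. By Pinsker's and the triangle inequalities, the runs under $f_+$ and $f_-$ can again be coupled to agree with probability at least $1/2$. The rest is unchanged. ∎

## D Analysis of Algorithm 2

### D.1 Proof of Lemma 2

Write $\Psi=\Psi_\tau$ and $H=\lceil\log_2(1+T)\rceil$. We construct sets $Z=Z_0\supseteq\dots\supseteq Z_H$ with masses $m_j=\mu(Z_j)\le2^{-j}$.

If $m_j>0$, let $\mu_j=\frac12\mu+\frac12\mu(\cdot\mid Z_j)$, and let $\pi_j$ attain the minimum in (6) for $\mu_j$. Then $\|\mu_j-\pi_j\|_{\mathcal F}\le\Psi$. Keeping the two cross terms of $\mu_j\otimes\mu_j$ gives
$$\mathbb E_{z\sim\mu(\cdot\mid Z_j)}\,\bar\sigma_{\mu,\pi_j}(z)\le2\Psi.$$
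Set $Z_{j+1}=\{z\in Z_j:\bar\sigma_{\mu,\pi_j}(z)>4\Psi\}$. Markov's inequality gives $m_{j+1}\le m_j/2$. If $m_j=0$, set $\mu_j=\pi_j=\mu$ and $Z_{j+1}=Z_j$.

Let $\zeta=(1-\alpha)/(1+\alpha)$, $\kappa_0=\sum_{j<H}2^{-j\zeta}$ and $c_j=2^{-j\zeta}/\kappa_0$. Since $1-2^{-\zeta}\ge\zeta/2$, we have $\kappa_0\le\kappa$. Define
$$\pi=\mu+\sum_{j<H}c_jm_j(\pi_j-\mu_j).$$
Because $m_j\mu_j\le\mu$ and $\sum_jc_j=1$, this is a design. It satisfies $\pi\ge c_jm_j\pi_j$ for each $j$, and $\|\mu-\pi\|_{\mathcal F}\le\Psi$.

By Lemma 3(b), $\bar\sigma_{\mu,\pi}\le4\Psi(c_jm_j)^{-1/q}$ on $Z_j\setminus Z_{j+1}$. Using $p/q=\alpha$,
$$\mu(\bar\sigma_{\mu,\pi}^p)\le(4\Psi)^p\sum_{j<H}2^{-j(1-\alpha)}c_j^{-\alpha}+2^{-H}D^p\le(4\kappa_0\Psi)^p+(2\Psi)^p.$$
Here the sum equals $\kappa_0^p$, and $D^p=\theta_\tau^p(1+\tau)^\alpha\le(2\Psi)^p(1+T)$.

Finally, move $\pi$ to $Z$ by Lemma 3(d). The resulting design has
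$$J\le\Psi+2\Psi+2(4\kappa+2)\Psi\le15\kappa\Psi.\qquad∎$$

### D.2 Proof of Theorem 3

If $\tau<1$, then $R_T\le TD\le3T\Psi_\tau$, which suffices by Lemma 3(b). Assume $\tau\ge1$.

**The parameters.** Let $\bar\epsilon$ be the least number $2^i\cdot4\theta_\tau$, $i\ge0$, that is at least $15\kappa\Psi_\tau$. By Lemmas 2 and 3(c), throughout the run
$$4\theta_\tau\le\epsilon\le\bar\epsilon\le30\kappa\Psi_\tau.$$
Since $\bar\sigma\le D$, we have $\bar\sigma/\epsilon\le(1+\tau)^{1/q}/4$. Both $\bar\sigma/\epsilon$ and its $p$-th power are therefore at most $(1+\tau)/4\le\tau/2$. So $0\le\beta_t\le1$. Step 2 of the algorithm also ensures $\mu_t(\beta_t)\le2/\tau$.

**One epoch.** Fix $j\ge0$, and consider the rounds played with $\epsilon=2^{-j}\bar\epsilon$. Whether round $t$ is one of them is determined before $x_t$ is drawn. Write $\sum'$ for sums over these rounds, and put
$$G_t(z)=f_t(z)-\mu_t(f_t),\qquad S_t(z)={\sum_{i\le t}}'\big(U_i(z)+\beta_i(z)\big).$$
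By the minus case of (5), for each $z$ the process
$$M_t(z)=\exp\Big(\frac1{\tau\epsilon}{\sum_{i\le t}}'G_i(z)-S_t(z)\Big)$$
is a supermartingale starting at one.

Let $W_t=n^{-1}\sum_ze^{S_t(z)}$. For $U\le1$ and $0\le\beta\le1$, we have $e^{U+\beta}\le e^U+5\beta$. Since $\mu_t(G_t)=0$, the plus case of (5) gives, in each round of the epoch,
$$\mathbb E[W_t/W_{t-1}\mid\text{past}]\le1+6\mu_t(\beta_t)\le e^{12/\tau}.$$
Outside the epoch $W_t$ is constant. Hence $\mathbb EW_T\le e^{12L}$.

Fix $u\ge0$ and put $\delta_j=2^{-j-1}\delta e^{-u}/3$. By Markov's inequality, with probability at least $1-2\delta_j$,
$$\max_zM_T(z)\le n/\delta_j\qquad\text{and}\qquad W_T\le e^{12L}/\delta_j.$$
Since $S_T(z)\le\ln(nW_T)$, on this event every $z\in Z$ satisfies
$${\sum}'G_t(z)\le\tau\epsilon\big(12L+2\ln(n/\delta_j)\big)\le2^{-j}\,T\bar\epsilon\,(16+2j+2u).$$

**All epochs.** Summing over $j$, with probability at least $1-\frac23\delta e^{-u}$,
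$$\max_{z\in Z}\sum_{t\le T}\big(f_t(z)-\mu_t(f_t)\big)\le(36+4u)T\bar\epsilon.$$
Three further terms account for the difference between this and $R_T$.

- Step 2 gives $\sum_t(\mu_t(f_t)-\pi_t(f_t))\le T\bar\epsilon$.
- Replacing $Z$ by $\mathcal X$ in the maximum costs at most $D/2\le T\theta_\tau\le T\bar\epsilon/4$.
- By the Azuma–Hoeffding inequality and $D\le\theta_\tau\sqrt{2\tau}$, with probability at least $1-e^{-L-u}\ge1-\frac13\delta e^{-u}$,
$$\sum_t(\pi_t(f_t)-f_t(x_t))\le D\sqrt{T(L+u)/2}\le(1+u)T\bar\epsilon/4.$$

Thus $R_T\le(38+5u)T\bar\epsilon$ with probability at least $1-\delta e^{-u}$. By Lemma 3(b), $\bar\epsilon\le30\kappa L^{1/q}\Psi_T$. Take $u=0$ for the first claim, and integrate over $u$ for the second. ∎

## E Proofs for Section 6

Here $T$ is large, and $c,C$ denote positive constants that may change from line to line. Let
$$w_\pi(z)=\max\{|g(z)|:g\text{ hidden from }\pi\}.$$
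By (7),
$$\Phi_T\le2\inf_\pi\max_zw_\pi(z),\qquad\Psi_T\le\sup_\mu\inf_\pi\{\|\mu-\pi\|_{\mathcal F}+2\mu(w_\pi)\}. \tag{8}$$

A hidden $g$ has $\min|g|\le T^{-1/q}$, and $T^{-1/q}\le2\Phi_T/D$ by Lemma 3(c). So (7) also gives $\inf_\pi\max_z w_\pi(z)\le(2+2/D)\Phi_T$. Recommending a uniformly chosen past query shows that $r_T^*\le R_T^*/T$. By Theorem 2,
$$R_T^*/T\ge r_T^*\ge c\,\inf_\pi\max_zw_\pi(z). \tag{9}$$

### E.1 Proof of Theorem 4

The unit ball of $\mathcal H_k$ consists of the real functions $\int e^{i\xi\cdot x}\varphi(\xi)\,d\Lambda(\xi)$ with $\|\varphi\|_{2,\Lambda}\le1$.

**Upper bound.** We use local polynomials, as in [17]. Fix $K\ge1$ and partition $\mathcal X$ into $M\le CK^d$ cubes of diameter at most $1/K$. Let $\ell=1+\lceil\log_2T\rceil$.

Frequencies above $K$ contribute at most $\omega(K)$ to any $g\in\mathcal F$. For the other frequencies, Taylor expansion on a cube has remainder at most $1/\ell!\le1/T$. So on each cube, $g$ is within $b=\omega(K)+1/T$ of a polynomial of degree less than $\ell$.

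Fix $\mu$ and a cube $Q$ with $\mu(Q)>0$, and put $\mu_Q=\mu(\cdot\mid Q)$. Let $(\psi_i)$ be an orthonormal basis of these polynomials in $L_2(\mu_Q)$. It has at most $\ell^d$ elements. On the support of $\mu_Q$, every such polynomial $P$ satisfies
$$|P|\le\Big(\sum_i\psi_i^2\Big)^{1/2}\|P\|_{2,\mu_Q}.$$
If $g$ is hidden from $\mu$, then $\|g\|_{2,\mu_Q}\le(T\mu(Q))^{-1/q}$. Consequently,
$$\mu_Q(w_\mu)\le b+\ell^{d/2}\big(b+(T\mu(Q))^{-1/q}\big).$$
Average over the cubes, using $\sum_Q\mu(Q)^{1-1/q}\le M^{1/q}$. Taking $\pi=\mu$ in (8) gives $\Psi_T=\tilde O(e_T)$, and Corollary 1 applies.

**Lower bound.** Let the density be $\eta(\|\xi\|)$, and define $K_0$ by $(K_0^d/T)^{1/q}=e_T/2$. If $K_0<1$, then $e_T<2T^{-1/q}$, and the bound $\Phi_T\ge\theta_T$ suffices.

Otherwise $\omega(K_0)\ge e_T/2$. Since $e_T\ge T^{-1/q}$, the frequencies above some $T^C$ have mass at most $e_T^2/8$. Hence some shell $K<\|\xi\|\le2K$ with $K\ge K_0$ has mass at least $ce_T^2/\ln T$. By monotonicity,
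$$K^d\eta(K)\ge ce_T^2/\ln T.$$

As in [19], let $\psi$ be the Fourier transform of a smooth even probability density supported in the unit ball. Put $g_z=\epsilon\psi(K(\cdot-z))$, so that $g_z(z)=\epsilon$. For every design $\pi$,
$$\|g_z\|_{\mathcal H}^2\le\frac{C\epsilon^2}{K^d\eta(K)},\qquad\int_{\mathcal X}T\pi(|g_z|^q)\,dz\le CT\epsilon^qK^{-d}\le C(2\epsilon/e_T)^q.$$
If $\epsilon$ is a small constant multiple of $e_T/\sqrt{\ln T}$, both bounds are at most one. Then some $g_z$ is hidden from $\pi$, and (9) applies. ∎

### E.2 Proof of Theorem 5

Let $\phi(x)=k(x,\cdot)$. For an integer $m\ge1$ and a design $\pi$, put
$$V=I+m\int\phi\otimes\phi\,d\pi,\qquad\varsigma(z)^2=\langle\phi(z),V^{-1}\phi(z)\rangle.$$
We need two standard comparisons (see also [18, 25]):
$$m\,\pi(\varsigma^2)\le4\gamma_m,\qquad2\gamma_m\le(2+\ln(1+m))\,m\max\varsigma^2. \tag{10}$$

For the first, draw $x_1,\dots,x_m$ independently from $\pi$, and let $V_t=I+\sum_{i\le t}\phi(x_i)\otimes\phi(x_i)$. Put $u_t=\langle\phi(x_t),V_{t-1}^{-1}\phi(x_t)\rangle\le1$. Since $\mathbb EV_{t-1}\preceq V$, convexity of inversion gives $\pi(\varsigma^2)\le\mathbb Eu_t$. Also $\sum_t u_t\le2\sum_t\ln(1+u_t)\le4\gamma_m$.

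For the second, take arbitrary $x_1,\dots,x_m$. Monotonicity and concavity of the log-determinant give
$$\ln\det V_m\le\ln\det V+\sum_t\varsigma(x_t)^2.$$
For $0\le u\le m$, we have $\ln(1+u)\le(1+\ln(1+m))\,u/(1+u)$. Applied to the eigenvalues of $V-I$, this yields $\ln\det V\le(1+\ln(1+m))\,m\pi(\varsigma^2)$, which proves (10).

**Upper end.** Take $m=\lfloor T^{2/q}\rfloor$. A function hidden from $\pi$ has $\langle g,Vg\rangle\le2$, so $w_\pi\le\sqrt2\,\varsigma$. By (8) with $\pi=\mu$, and by (10),
$$\Psi_T\le6\sqrt{\gamma_m/m}=\tilde O(T^{-s/(qs+q/2)}).$$

**Lower end.** Take $m=\lceil T^{(2s+1)/(qs+1)}\rceil$. Given $\pi$, let $z$ maximize $\varsigma$, and set
$$\epsilon=\min\{\varsigma(z),T^{-s/(qs+1)}\},\qquad g=\epsilon\,V^{-1}\phi(z)/\varsigma(z)^2.$$
Then $\langle g,Vg\rangle\le1$ and $\|g\|_\infty=g(z)=\epsilon$. Hence $g\in\mathcal F$ and $T\pi(|g|^q)\le T\epsilon^{q-2}/m\le1$. By (10), $\epsilon=\tilde\Omega(T^{-s/(qs+1)})$ uniformly in $\pi$. Now apply (9).

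**Every intermediate exponent.** We use sparse random frequency sets, an idea from the theory of $\Lambda(p)$-sets [3]. For $j\ge0$, let $M_j=2^{\lceil\lambda j\rceil}$. The intervals $(M_j,2M_j]$ are disjoint. Split the integers in the $j$-th interval into $2^j$ equal groups, and choose one from each group, independently and uniformly. Call the resulting set $A_j$, and put
$$P_j(x)=2^{-j}\sum_{a\in A_j}\cos(2\pi ax).$$

The function $\mathbb EP_j$ is bounded by one, so $\int_0^1|\mathbb EP_j|^q\le\int_0^1|\mathbb EP_j|^2=1/(2M_j)$. Hoeffding's inequality gives $\mathbb E|P_j(x)-\mathbb EP_j(x)|^q\le C2^{-jq/2}$. Since $\lambda\le q/2$, we can fix the sets $A_j$ so that
$$\int_0^1|P_j|^q\le C2^{-\lambda j}.$$

With $c_s=1-4^{-s}$, define
$$k(x,x')=c_s\sum_{j\ge0}4^{-sj}P_j(x-x').$$
Its nonzero eigenvalues are $\vartheta_j=c_s4^{-sj}2^{-j-1}$, with multiplicity $2^{j+1}$. They do not depend on $\lambda$. Under the uniform design, $\varsigma$ is constant and
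$$m\varsigma^2=\sum_j2^{j+1}\frac{m\vartheta_j}{1+m\vartheta_j}\asymp m^{1/(2s+1)}.$$
So (10) gives the stated growth of $\gamma_m$.

The spectral tail is $\omega(K)=O(K^{-s/\lambda})$. Thus $k$ is Hölder continuous, and Theorem 4 gives $R_T^*=\tilde O(T^{1-s/(qs+\lambda)})$.

Conversely, $g_z=\sqrt{c_s}\,2^{-sj}P_j(\cdot-z)$ has RKHS norm one, and $g_z(z)=\sqrt{c_s}\,2^{-sj}$. For every design $\pi$, periodicity gives
$$\int_0^1T\pi(|g_z|^q)\,dz\le CT2^{-(qs+\lambda)j}.$$
Choose the least $j$ for which the right side is at most one. Some $g_z$ is then hidden from $\pi$, and (9) gives the matching lower bound. ∎

### E.3 Proof of Theorem 6

**The kernel.** For $N=1,2,4,\dots$, take a multiset $\mathcal U_N\subseteq\{\pm1\}^N$ of size polynomial in $N$, such that a uniform element has $2\lceil q\rceil$-wise independent uniform coordinates [1]. By Khintchine's inequality, for every sign vector $u'$,
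$$\mathbb E_{u\sim\mathcal U_N}|\langle u,u'\rangle/N|^q\le CN^{-q/2}. \tag{11}$$

Work in the Hilbert space $\mathbb Re_0\oplus\bigoplus_N\mathbb R^N$ with the linear kernel. Write $e_{N,i}$ for the basis of block $N$. The domain has two kinds of points:

- *probes*, namely $\frac12(e_0\pm N^{-s}e_{N,i})$ for $i\le N$, together with their limit $e_0/2$;
- *ordinary points*, namely $\frac12N^{-s-1}u$ for $u\in\mathcal U_N$, together with their limit $0$.

Given $\epsilon\in[1/T,1/2]$, call block $N$ *low* if $N\le\epsilon^{-1/s}$. Every point of another block is within $\epsilon$ of $0$ or $e_0/2$. Hence the domain is compact and $\ln n=O(\ln T)$.

**Upper bounds.** There are $H=O(\ln T)$ low blocks, containing at most $4\epsilon^{-1/s}$ probes. Let $\pi^\circ$ choose a low block uniformly and then one of its probes uniformly.

Suppose $\pi\ge a\pi^\circ$ with $a>0$, and let $g$ be hidden from $\pi$. The average of $|g|$ over the probes of a low block is at most $(H/(aT))^{1/q}$. Each ordinary point of that block is a signed average of its probes, and so is $e_0/2$. By linearity of $g$,
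$$w_\pi(z)\le\begin{cases}(T\pi(\{z\}))^{-1/q}&\text{if }z\text{ is a probe of a low block},\\ \epsilon+(H/(aT))^{1/q}&\text{otherwise.}\end{cases}$$

For simple regret, take $\pi=\pi^\circ$ and $\epsilon=T^{-1/(q+1/s)}$. Each low probe has mass at least $\epsilon^{1/s}/(2H)$, so (8) gives $\Phi_T=\tilde O(\epsilon)$.

For cumulative regret, take $\epsilon=T^{-1/(q+1)}$ and $\pi=(1-\epsilon)\mu+\epsilon\pi^\circ$. Then $\|\mu-\pi\|_{\mathcal F}\le2\epsilon$ and $(H/(\epsilon T))^{1/q}=H^{1/q}\epsilon$. By Hölder's inequality, the low probes contribute at most $(8\epsilon^{-1/s}/T)^{1/q}=O(\epsilon)$ to $\mu(w_\pi)$. Thus $\Psi_T=\tilde O(\epsilon)$. Corollary 1 gives both upper bounds.

**Lower bounds.** Consider an algorithm with worst-case expected regret $Tr$. In Appendix C, take $h=-\langle e_0,\cdot\rangle$. In the reference environment, ordinary points are optimal and probes have gap $1/4$. The expected number $M$ of queries at probes therefore satisfies $M\le4Tr$.

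For small $\epsilon>0$, let $N$ be the largest power of two with $N^{-s-1/2}\ge2\epsilon$. For $u\in\mathcal U_N$, the function $g_u=\langle2\epsilon N^su,\cdot\rangle$ belongs to $\mathcal F$. It has absolute value $\epsilon$ at the probes of block $N$. It equals $\epsilon\langle u,u'\rangle/N$ at the ordinary point of that block indexed by $u'$, and it vanishes elsewhere. By (11),
$$\mathbb E_u\,T\pi_h(|g_u|^q)\le M\epsilon^q+CT\epsilon^{q+\chi}. \tag{12}$$
If the right side is at most one, some $g_u$ is hidden from $\pi_h$. Apply Lemma 4 with $z=\frac12N^{-s-1}u$ and $z'=0$. It gives $r\ge\epsilon/16$.

For part 1, take $\epsilon=cT^{-1/(q+\min\{1,\chi\})}$ with $c$ small. If $r<\epsilon/16$, then $M\epsilon^q\le T\epsilon^{q+1}/4$. The right side of (12) is then at most one, a contradiction.

For part 2, take $\epsilon=cT^{-1/(q+\chi)}$. An eliminating algorithm has $M\le T^{o(1)}$, so the right side of (12) is at most one for large $T$. Hence $r\ge\epsilon/16$. ∎
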